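# Delay as Memory: Lipschitz Bandits That Remember Only the Last Winner

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Lipschitz bandit with stochastic delayed feedback, each reward returns together with the arm that earned it. Known algorithms keep statistics for polynomially many regions and treat pending pulls as a cost. We ask whether the pending pulls can replace the statistics, and show that they can. Our rule stores one arm and has no counter, estimate or clock. It replays the arm that most recently came back as a winner, and occasionally tries a random arm. In covering dimension $d$, for any sufficiently spread-out delay law of scale $\bar\tau$, its regret is $\tilde O(T^{\frac{d+1}{d+2}}+\bar\tau+T/\bar\tau)$. For geometric delays we prove a matching lower bound over all rules of this type. Such rules have regret $\tilde\Omega(T)$ under immediate feedback. They attain the unrestricted minimax rate exactly when the mean delay lies between $T^{\frac1{d+2}}$ and $T^{\frac{d+1}{d+2}}$, up to logarithmic factors.

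## 1 Introduction

Lipschitz bandits model sequential choice among a continuum of options, such as prices or doses, where nearby options have similar rewards (Kleinberg et al., 2008). Outcomes in these applications often arrive late, so many decisions are outstanding at any moment. The usual goal of the theory is to limit the harm that this causes (Joulani et al., 2013).

Liu, Kang and Lee (2025) introduced Lipschitz bandits with stochastic delays. Their analysis splits the pulls of an arm as $n_t(x)=v_t(x)+w_t(x)$, observed plus pending. Their algorithms learn from the observed pulls, using a mean and a counter for every active ball, and pay for the pending ones. In their model, however, feedback arrives as a pair $(x,y)$. The pending pulls are therefore a population of arms that the environment stores and hands back in random order. If the agent replays successful arms, then $w_t(x)$ itself records how good $x$ is. This suggests a question.

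> *Can an agent that keeps no statistics learn at the optimal rate, using its pending pulls as its only record of the past? How much delay does it need?*

Our contributions are as follows.

- We analyze **Play the Last Winner** (PLW), whose entire state is one arm. We bound its expected gap in every round, for a general and unknown delay law that may be unbounded and may lose feedback. For spread-out laws its regret is $\tilde O(T^{\frac{d+1}{d+2}}+\bar\tau+T/\bar\tau)$.
- We prove that under geometric delays all three terms are necessary for every rule that stores one arm and reacts only to rewards. The optimal regret of these rules first *decreases* polynomially with the delay, then stays at the minimax rate, and then increases.
- PLW uses $\frac d{d+2}\log_2T+O(1)$ bits, whereas previous algorithms for delayed Lipschitz bandits use polynomially many. We show that the constant $\frac d{d+2}$ is optimal for reaching the minimax rate.

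## 2 Related Work

**Lipschitz bandits with delayed feedback.** On $[0,1]^d$ the minimax regret without delay is $\tilde\Theta(T^{\frac{d+1}{d+2}})$ (Kleinberg et al., 2008; Bubeck et al., 2011). Liu, Kang and Lee (2025) obtain this rate, with the zooming dimension in place of $d$, plus a quantile of the delay. Liu, Chen and Huang (2026) treat arbitrary delay sequences. In the worst case these algorithms store $\tilde\Omega(T^{\frac d{d+2}})$ numbers. In the capacity model of Ryabchenko et al. (2026), pending rounds consume the agent's memory. Here they supply it.

**Bandits with limited memory.** Finite-memory rules go back to Robbins (1956). Cover and Hellman (1970) showed that, with immediate feedback, a time-invariant finite-state rule cannot in general avoid playing the worse of two arms a positive fraction of the time. Counters overcome this: $O(1)$ words suffice for finitely many arms (Liau et al., 2018), and $O(\log T)$ bits suffice for Lipschitz bandits (Zhu and Huang, 2025). Lyu and Huang (2026) determine the trade-off between memory and batches, and show that freely readable round and batch indices can carry information. None of these works has random delays. The general idea of storing information in the environment appears in Peshkin et al. (1999).

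**Imitation and evolution.** PLW is a relative of the play-the-winner designs of Zelen (1969) and Wei and Durham (1978), in which the experimenter maintains an urn. Populations of memoryless agents can learn by imitation (Celis et al., 2017; Su et al., 2019; Lazarsfeld and Alistarh, 2023), and our acceptance step is the adoption step of that literature. Those results concern many agents and finitely many actions, and do not give gap-free minimax rates. Our population resembles Kingman's (1978) model of selection and mutation. We borrow the idea of tracing potential ancestors from the ancestral selection graph of Krone and Neuhauser (1997) and its two-type refinements (Lenz et al., 2015; Baake et al., 2018). We need a finite-time version for a continuum of types and general lifetimes.

## 3 Problem Settings and Preliminaries

Let $(\mathcal A,\mathcal D)$ be a compact metric space that has an $r$-covering of size $O(r^{-d})$ for every $r\in(0,1]$. The unknown mean reward $\mu:\mathcal A\to[0,1]$ is 1-Lipschitz. Write $\Delta(x)=\max\mu-\mu(x)$.

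In round $t$ the agent pulls $x_t$ and generates $y_t=\mu(x_t)+\eta_t$. The noise is i.i.d. with mean zero and variance at most one. We also allow conditionally independent rewards in $[0,1]$ with mean $\mu(x_t)$. The *report* $(x_t,y_t)$ arrives at the end of round $t+\tau_t$, without a time stamp. Reports of the same round arrive in uniformly random order. The regret is $R(T)=\sum_{t\le T}\Delta(x_t)$.

The delays $\tau_t\in\{0,1,\dots\}\cup\{\infty\}$ are i.i.d. and independent of the noise and of the agent's coins. Put $f(j)=\Pr(\tau=j)$ and
$$\kappa=\max_{j<\infty} f(j),\qquad \bar\tau=1+\sum_{j\le T}jf(j).$$
We assume $\Pr(\tau\le T)\ge1/2$. Markov's inequality then gives
$$\Pr(\tau\le4\bar\tau)\ge\tfrac14,\qquad\text{and hence}\qquad \kappa\bar\tau\ge\tfrac1{20}.\tag{1}$$
A family of delay laws is *diffuse* if $\kappa\bar\tau=O(1)$. Examples are geometric laws and uniform laws on $\{0,\dots,n\}$ or $\{n,\dots,2n\}$, with or without lost reports.

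Throughout, $T\ge3$ and $L=\log T$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Replay rules.** A replay rule is given by a distribution $\nu$ on arms, a number $u\in[0,1]$, and functions $\phi,\psi\ge0$ with $\phi+\psi\le1$. These may depend on $T$ and $f$. The rule has one register $z$, initially drawn from $\nu$.

- In each round it pulls a fresh draw from $\nu$ with probability $u$, and pulls $z$ otherwise.
- On a report $(x,y)$ it sets $z\leftarrow x$ with probability $\phi(y)$, resets $z$ to a fresh draw with probability $\psi(y)$, and otherwise keeps $z$.

Win-stay, lose-shift is an example. A replay rule never inspects or perturbs an arm, so it cannot hide data in the digits of $x$.

## 4 Delay as Memory: Play the Last Winner

Our algorithm is the replay rule with $\psi=0$ and
$$\phi(y)=\frac{9+2\max\{-2,\min\{y,3\}\}}{20}.$$

> **Algorithm 1: Play the Last Winner (PLW)**
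>
> **Input:** distribution $\nu$ and exploration rate $u$. **Initialization:** draw $z\sim\nu$.
>
> In every round:
> 1. With probability $u$ pull a fresh arm from $\nu$. Otherwise pull $z$.
> 2. For each arriving report $(x,y)$, set $z\leftarrow x$ with probability $\phi(y)$.

Let $a(x)=\mathbb E[\phi(y)\mid x]$ be the probability that a report of $x$ is accepted, and let $a^*=\max a$. The analysis uses only
$$\tfrac14\le a(x)\le\tfrac34,\qquad \tfrac1{14}\Delta(x)\le a^*-a(x)\le\Delta(x).\tag{2}$$
To check (2), note that $a$ is a function of $\mu$ with slope $\frac1{10}\Pr(-2<y<3)$. By Chebyshev's inequality this slope lies in $[\frac3{40},\frac1{10}]$. For Bernoulli rewards with means in $[\frac14,\frac34]$, the choice $\phi(y)=y$ also satisfies (2). The rule then replays the arm of the latest success.

**Theorem 1 (Regret bound for PLW).** *Let $u>0$ and $r\ge0$, and suppose $\rho=\nu\{x:\Delta(x)\le r\}>0$. For every $t\le T$,*
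$$\mathbb E\,\Delta(x_t)\le14r+CL^4\Big(u+\kappa+\frac{\bar\tau}t+\frac{\kappa\bar\tau}{u\rho t}\Big).$$
*Consequently,*
$$\mathbb E R(T)\le14rT+CL^5\Big(uT+\kappa T+\bar\tau+\frac{\kappa\bar\tau}{u\rho}\Big).$$

If $\nu$ is uniform on an $r$-covering of size $O(r^{-d})$, then $1/\rho=O(r^{-d})$. If $\nu$ is uniform on a finite set of $K$ arms, we can take $r=0$ and $1/\rho\le K$. This gives the following.

**Corollary 2.** *Suppose the delay law is diffuse. With $u=r=T^{-\frac1{d+2}}$ and $\nu$ uniform on such a covering, PLW has $O(T^{\frac d{d+2}})$ states and*
$$\mathbb ER(T)=\tilde O\Big(T^{\frac{d+1}{d+2}}+\bar\tau+\frac T{\bar\tau}\Big).$$
*With $K\le T$ arms and $u=\sqrt{K/T}$, PLW has $K$ states and $\mathbb ER(T)=\tilde O(\sqrt{KT}+\bar\tau+T/\bar\tau)$. Neither tuning depends on the delay law.*

**Remark 3.** Here is the intuition. About $\bar\tau$ pulls are pending, and each leaves a number of offspring proportional on average to $a(x)$. An arm with advantage $\varepsilon$ needs about $1/\varepsilon$ generations to take over, which costs regret $\bar\tau$. Advantages below $1/\bar\tau$ are lost in sampling noise, which costs $T/\bar\tau$. A newly drawn arm with advantage $\varepsilon$ takes over with probability about $\varepsilon$, so waiting for a good one costs $1/(u\rho)$.

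Two difficulties stand in the way of a proof. First, good arms may be absent from the population for long periods, which blocks the usual comparison with multiplicative weights. Second, there is no gap between arms, so the population could slide down through a chain of slightly worse ones. Appendix A handles both by working backward in time.

## 5 Lower Bound

Let $\mathcal A=[0,1]^d$ with the sup norm. Consider geometric delays $f(j)=\kappa(1-\kappa)^j$, whose mean is $1/\kappa-1$. The case $\kappa=1$ is immediate feedback.

**Theorem 4.** *Let $\kappa\in[1/T,1]$. Every replay rule has a Lipschitz instance with Bernoulli rewards on which*
$$\mathbb ER(T)\ge cL^{-5}\,(\kappa T+1/\kappa).$$

Without delay, every algorithm has worst-case regret $\Omega_d(T^{\frac{d+1}{d+2}})$ on this space (Bubeck et al., 2011). That bound persists under delay, because an agent can simulate delays. Combining it with Corollary 2 and Theorem 4 answers our question.

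**Corollary 5.** *Under geometric delays with $\kappa\in[1/T,1]$, the minimax regret of replay rules is*
$$\tilde\Theta\big(T^{\frac{d+1}{d+2}}+\kappa T+1/\kappa\big).$$
*Up to logarithmic factors, it equals $T^{\frac{d+1}{d+2}}$ exactly when $T^{\frac1{d+2}}\le1/\kappa\le T^{\frac{d+1}{d+2}}$.*

The number of states is also optimal up to logarithmic factors, even among algorithms that are not replay rules and can read a clock.

**Proposition 6.** *Suppose an algorithm has $M$ states, and in round $t$ and state $i$ it draws its arm from a fixed distribution $P_{t,i}$. For every delay law, some instance of zooming dimension zero has $\mathbb ER(T)\ge TM^{-1/d}/8$.*

The proofs are in Appendix B.

## 6 Conclusion

Random delay can do the work of memory. Over a polynomial range of delays, replaying the last winner is nearly minimax optimal for Lipschitz bandits, although no rule of its kind comes close under immediate feedback.

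**Limitation.** Our rate involves the covering dimension. By Proposition 6, the zooming rate is impossible with so few states. Theorem 1 holds in expectation, uses a truncated mean rather than a quantile, and says nothing about deterministic delays. Theorem 4 is proved only for geometric delays. We have not optimized constants or logarithms, and we report no experiments.

## A Analysis of Play the Last Winner

*Proof sketch.* We attach to round $t$ a set of potential ancestors that does not depend on which arms were drawn. Lemmas 7 and 8 show that $x_t$ is likely to be good if this set contains many fresh draws. The error comes from arms in one narrow band of values of $a$. Lemma 9 shows that the set does contain many fresh draws. Finally we choose the band by the pigeonhole principle.

### A.1 Some Useful Lemmas

For each $s\ge1$, take independent variables $\xi_s\sim\nu$, $e_s\sim\mathrm{Bernoulli}(u)$, $U_s,\omega_s\sim\mathrm{Unif}(0,1)$ and the delay $\tau_s$. Pull $s$ occurs at instant $s$, and its report arrives at instant $\alpha_s=s+\tau_s+\omega_s$. We represent the initial register by a pull $0$ with $\xi_0\sim\nu$, $e_0=1$ and $U_0=\alpha_0=0$.

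Call $s$ *fresh* if $e_s=1$. The *scan* of $s$ lists the pulls $s'$ with $\alpha_{s'}<s$, latest arrival first. PLW can be realized as follows:

- If $s$ is fresh, then $x_s=\xi_s$.
- Otherwise $x_s=x_{s'}$, where $s'$ is the first entry in the scan of $s$ that is *accepted*, meaning $U_{s'}\le a(x_{s'})$.

The *skeleton* is the family $(e_s,U_s,\alpha_s)_s$. It is independent of $(\xi_s)_s$.

Write $V(\theta)=\nu\{a\ge\theta\}$. Fix levels $\frac14\le\theta_0<\theta_1<\theta_2\le\frac34$ with $V(\theta_2)>0$. An arm is *low* if $a<\theta_1$, *middle* if $\theta_1\le a<\theta_2$, and *high* if $a\ge\theta_2$.

A fresh pull has no parents. For any other pull, read its scan up to and including the first entry with $U\le\theta_1$. Its *parents* are the entries read that have $U\le\theta_2$. The *cluster* of a set $S$ of pulls is its closure under taking parents. Let $M(S)$ be the number of fresh pulls in the cluster.

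**Lemma 7.** *For any finite set $S$ determined by the skeleton,*
$$\Pr\big(\text{no }x_s\text{ with }s\in S\text{ is high}\mid\text{skeleton}\big)\le(1-V(\theta_1))^{M(S)}+1-\frac{V(\theta_2)}{V(\theta_1)}.$$

*Proof.* We use an auxiliary run that treats all non-low arms alike. Put $\tilde a_j=a(\xi_j)$ if $\xi_j$ is low, and $\tilde a_j=\theta_2$ otherwise. Define the *origin* $o(s)$ recursively. If $s$ is fresh, $o(s)=s$. Otherwise $o(s)=o(s^\circ)$, where $s^\circ$ is the first entry $s'$ in the scan of $s$ with $U_{s'}\le\tilde a_{o(s')}$. We prove two claims by induction on $s$. Both are immediate for fresh $s$.

*(i) If $\xi_{o(s)}$ is not middle, then $x_s$ is high or $x_s=\xi_{o(s)}$.*

Suppose an entry $s'$ before $s^\circ$ is accepted in the true run. Then $a(x_{s'})\ge U_{s'}>\tilde a_{o(s')}$. If $\xi_{o(s')}$ is not low, this says that $x_{s'}$ is high. If $\xi_{o(s')}$ is low, it says that $x_{s'}\ne\xi_{o(s')}$, so $x_{s'}$ is high by induction. Hence $x_s$ is high whenever an entry before $s^\circ$ is accepted.

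Now suppose no such entry is accepted. By induction, $x_{s^\circ}$ is high or equals $\xi_{o(s)}$, which is not middle. Either way $a(x_{s^\circ})\ge\tilde a_{o(s)}\ge U_{s^\circ}$. Thus $x_s=x_{s^\circ}$, which proves (i).

*(ii) If the cluster of $\{s\}$ contains a fresh pull with a non-low arm, then $\xi_{o(s)}$ is not low.*

By induction, some parent $s'$ of $s$ has $\tilde a_{o(s')}=\theta_2\ge U_{s'}$. So $s^\circ$ equals $s'$ or precedes it. In the second case $\tilde a_{o(s^\circ)}\ge U_{s^\circ}>\theta_1$. This proves (ii).

With conditional probability $1-(1-V(\theta_1))^{M(S)}$, the cluster of $S$ contains a fresh pull with a non-low arm. By (ii), there is then a smallest $s\in S$ for which $\xi_{o(s)}$ is not low. Both $s$ and $o(s)$ are determined by the skeleton and $(\tilde a_j)_j$. Given these, $\xi_{o(s)}$ has law $\nu(\cdot\mid a\ge\theta_1)$, so it is high with probability $V(\theta_2)/V(\theta_1)$. In that case $x_s$ is high by (i). ∎

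The *stem* of $t$ is the following sequence. Set $t_0=t$. As long as $t_i$ is not fresh, let $t_{i+1}$ be the first entry in its scan with $U\le\theta_0$. The entries of that scan that precede $t_{i+1}$ and have $U\le\theta_2$ are called *shoots*. Let $S_t$ be the set of all shoots. It is determined by the skeleton.

**Lemma 8.** *If $x_s$ is high for some $s\in S_t$, then $a(x_t)>\theta_0$.*

*Proof.* Say $s$ is a shoot in the scan of $t_i$. It is accepted, and every entry up to and including it has $U>\theta_0$. Hence $a(x_{t_i})>\theta_0$. If $i\ge1$, then $t_i$ is accepted in the scan of $t_{i-1}$, and all earlier entries there have $U>\theta_0$. Hence $a(x_{t_{i-1}})>\theta_0$. Repeat down to $t_0$. ∎

For a sufficiently large absolute constant $C_0$, define
$$\varepsilon=C_0L^2\Big(u+\kappa+\frac{\bar\tau}t+\frac{\kappa\bar\tau}{u\rho t}\Big).\tag{3}$$

**Lemma 9.** *Suppose $\varepsilon\le1/8$ and $\theta_2-\theta_1=\varepsilon$. Put $\gamma=\theta_2-\theta_0$. Then*
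$$\mathbb E(1-\rho)^{M(S_t)}\le CL\varepsilon/\gamma.$$

*Proof.* Set
$$G=\lceil48L\rceil,\quad m=\lceil18L\rceil,\quad n_0=\Big\lfloor\frac{\varepsilon}{2\cdot10^4\,\kappa G}\Big\rfloor,\quad H=\frac{1536\,\bar\tau}\varepsilon,\quad J=\Big\lceil\frac L{u\rho}\Big\rceil.$$
For large $C_0$, relations (1) and (3) and the bound $\varepsilon\le1/8$ imply
$$u\le\frac\varepsilon{12},\quad \kappa\le\frac1{384L},\quad G\le\bar\tau,\quad m\le n_0,\quad \frac t2-2\ge4\bar\tau,\quad \min\{\varepsilon,u\rho\}\ge\frac1T.\tag{4}$$

*Step 1: regular arrivals.* By (1) and (4), $\sum_{s\ge1}f(k-s)\ge1/4$ for every round $k\in[t/2-1,t]$. With probability $1-O(1/T)$, both of the following hold.

(a) For each such $k$, we have $\sum_{s\ge1:\,U_s>3/4}f(k-s)\ge1/32$.

(b) Each block of $G$ consecutive such rounds receives a report with $U\le1/4$.

The sum in (a) has independent terms in $[0,\kappa]$ and mean at least $1/16$. Chernoff's bound gives failure probability at most $e^{-1/(128\kappa)}\le T^{-3}$. By independence of the pulls, a block fails (b) with probability at most $e^{-G/16}\le T^{-3}$.

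*Step 2: a backward sweep.* Let a position $\sigma$ decrease continuously from $t$. Whenever $\sigma=\alpha_s$ for a pull with $U_s\le\theta_2$, reveal $s$, $U_s$ and $e_s$. The pulls are independent, and an unrevealed pull $s$ is revealed at hazard rate
$$\frac{\theta_2 f(\lfloor\sigma\rfloor-s)}{1-\theta_2\Pr(\sigma<\alpha_s<t)}.$$
The denominator lies in $[1/4,1]$. Stop the sweep at $t/2$, or as soon as the sum of $f(\lfloor\sigma\rfloor-s)$ over unrevealed pulls is below $1/32$. Pulls with $U_s>3/4$ are never revealed, so (a) excludes the second possibility.

Condition on the history of the sweep and on a revelation occurring at $\sigma$. Comparing hazard rates gives
$$\Pr(\text{the revealed pull is }s)\le128\,f(\lfloor\sigma\rfloor-s).\tag{5}$$
Independently of the pull's identity and of each other, its $U$ is uniform on $[0,\theta_2]$ and its $e$ is Bernoulli$(u)$.

*Step 3: lines.* During the sweep we maintain markers, called *lines*, on non-fresh pulls. Their positions will always be more than $G$ apart. A line at $s$ is *active* once $\sigma<s$. We also stop the sweep if a line stays active for time $G$. Hence at most one line is active at any moment.

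A *step* is a revelation made while a line is active. The revealed pull is *usable* if it is not fresh, its delay is at most $H$, and it is more than $G$ away from every current line.

If $t$ is not fresh, we start with one *stem line* at $t$. All other lines are *ordinary*. At a step revealing $s$, we act according to the type of the active line.

- *Stem step.* If $U_s\le\theta_0$, move the stem line to $s$ if $s$ is usable, and kill it otherwise. If $U_s>\theta_0$ and $s$ is usable, place an ordinary line at $s$, called a *seed*. Retire the stem line after its $m$-th seed.
- *Ordinary step.* If $U_s\le\theta_1$, remove the active line, and place a new one at $s$ if $s$ is usable. If $U_s>\theta_1$, keep the active line, and add one at $s$ if $s$ is usable and there are fewer than $n_0$ ordinary lines.

A report with $U\le1/4$ moves or removes the active line. So under (a) and (b) the sweep reaches $t/2$. Every seed is a shoot. Every ordinary step reveals a parent of the pull under the active line. Therefore the ordinary steps reveal distinct members of the cluster of $S_t$.

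There are never more than $n_0+m+1\le3n_0$ lines. By (5), a revealed pull is unusable with conditional probability at most
$$u+\frac{128\bar\tau}H+128\kappa(2G+1)\cdot3n_0\le\frac\varepsilon4.\tag{6}$$

*Step 4: the lines multiply.* By (6) and $\theta_2\le3/4$, a stem step produces a seed with conditional probability at least $\gamma\ge\varepsilon$. It kills the stem line with conditional probability at most $\varepsilon/4$. Hence the probability that $t$ is fresh or the stem line is killed is at most $u+m\varepsilon/(4\gamma)$. The probability of more than $4m/\varepsilon$ stem steps is at most $2^m(1-\varepsilon/2)^{\lfloor4m/\varepsilon\rfloor}\le e^{-m}$.

Let $\zeta_j\in\{-1,0,1\}$ be the change in the number of lines at the $j$-th ordinary step, ignoring the cap $n_0$. Conditionally on the past, $\Pr(\zeta_j=1)\ge\varepsilon$ and $\Pr(\zeta_j=-1)\le\varepsilon/4$. So the conditional mean of $2^{-\zeta_j}$ is at most $e^{-\varepsilon/4}$. There are at most $T$ steps, and $2^{-m/4}\le T^{-3}$. Markov's inequality and a union bound show that, with probability $1-O(1/T)$,
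$$\sum_{i<k\le j}\zeta_k\ge\frac{(j-i)\varepsilon-m}4\tag{7}$$
for all $0\le i<j$ such that step $j$ is performed.

Apply (7) from the last step at which the cap was binding, or from $i=0$ if there is none. It follows that whenever the stem line has retired and $j$ ordinary steps have been made, the number of ordinary lines is at least
$$\tfrac14\min\{n_0,\;m+j\varepsilon\}.\tag{8}$$

*Step 5: many steps fit before $t/2$.* Measure time by the distance the sweep travels. A line placed at $s$ stays there for time at most $\ell=\tau_s+1+G$. Put $\ell=0$ at steps where $s$ is unusable, and let $D=130\bar\tau$. By (4) and (5), $\ell$ has conditional mean at most $D$. Also $\ell\le\ell_{\max}:=12D/\varepsilon$. Thus the conditional mean of $e^{\ell/\ell_{\max}}$ is at most $e^{2D/\ell_{\max}}$. With probability $1-O(1/T)$, for both kinds of step and every $j$, the sum of $\ell$ over the first $j$ steps of that kind is therefore at most
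$$2Dj+3L\ell_{\max}\le2D(j+m/\varepsilon).$$

Let $\mathcal E$ be the intersection of the good events of Steps 1, 4 and 5. Then $\Pr(\mathcal E^c)\le CL\varepsilon/\gamma$. On $\mathcal E$, the stem line exists for time at most $G+10Dm/\varepsilon$. Moreover, the seeds and the lines placed in the first $j$ ordinary steps have total lifetime at most $12D(j+m/\varepsilon)$.

Consider the period, after the stem line retires, in which $j+m/\varepsilon\in[y,2y)$. The lines present in this period have total lifetime at most $24Dy$. By (8), at least $\frac14\min\{n_0,\varepsilon y\}$ of them are present at every moment. So the period lasts at most $96D(y/n_0+1/\varepsilon)$.

Sum over the $O(L)$ values $y=2^km/\varepsilon\le J+m/\varepsilon$ with $k\ge0$, and add the lifetime of the stem line. The total time during which fewer than $J$ ordinary steps have been made is at most
$$C\bar\tau\Big(\frac L\varepsilon+\frac J{n_0}\Big)\le\frac{CL^2}\varepsilon\Big(\bar\tau+\frac{\kappa\bar\tau}{u\rho}\Big)\le\frac{Ct}{C_0}.$$
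Here $C$ does not depend on $C_0$, so this is less than $t/2$ for large $C_0$. Hence at least $J$ ordinary steps occur on $\mathcal E$.

Each ordinary step reveals a new member of the cluster of $S_t$, which is fresh with conditional probability $u$. Therefore
$$\mathbb E(1-\rho)^{M(S_t)}\le\Pr(\mathcal E^c)+(1-u\rho)^J\le CL\varepsilon/\gamma.\qquad∎$$

### A.2 Proof of Theorem 1

Define $\varepsilon$ by (3). If $\varepsilon>1/8$, the first bound is trivial because $\Delta\le1$. So assume $\varepsilon\le1/8$, in which case (4) holds. Put $b=a^*-r$. By (2) and (4), $V(b)\ge\rho\ge1/T$.

Fix $\beta$ with $4\varepsilon\le\beta\le b-\frac14$, and set $\theta_0=b-\beta$. The interval $[b-\beta/2,b]$ contains at least $\beta/(4\varepsilon)$ consecutive subintervals of length $\varepsilon$. Over the whole interval, $\log V$ decreases by at most $L$. So one subinterval $[\theta_1,\theta_2]$ satisfies
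$$1-\frac{V(\theta_2)}{V(\theta_1)}\le\log\frac{V(\theta_1)}{V(\theta_2)}\le\frac{4L\varepsilon}\beta.$$
For these levels, $\gamma\ge\beta/2$ and $V(\theta_1)\ge\rho$. Lemmas 7, 8 and 9 give
$$\Pr\big(a(x_t)\le b-\beta\big)\le CL\varepsilon/\beta.$$
For $\beta>b-\frac14$ this probability is zero. Integrating over $\beta$ and using $\varepsilon\ge1/T$,
$$\mathbb E\big(b-a(x_t)\big)_+\le4\varepsilon+CL\varepsilon\log(1/\varepsilon)\le CL^2\varepsilon.$$
By (2), $\mathbb E\Delta(x_t)\le14r+CL^2\varepsilon$, which is the first bound. Summing over $t$, with $\sum_{t\le T}1/t\le2L$, gives the second. ∎

## B Analysis of Lower Bound

*Proof sketch.* We trace the register backward on an instance with gaps of order $\varepsilon$. Each step splits the trace with probability $O(\varepsilon)$. If the trace has a single line when it reaches a fresh draw, the register has law $\nu$, so nothing has been learned. This is likely when there are too few generations for a split (Lemma 10). It is also likely when the population is so small that split lines merge quickly (Lemma 11).

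### B.1 Some Useful Lemmas

Fix a replay rule. Let $h(x)$ be the first coordinate of $x$ or one minus it, chosen so that $\int h\,d\nu\le1/2$. For a parameter $\varepsilon\le1/16$, use Bernoulli rewards with mean $\frac12+\varepsilon h(x)$. Then $\Delta=\varepsilon(1-h)$.

Put $\bar\phi=(\phi(0)+\phi(1))/2$, and define $\bar\psi$ likewise. A report of $x$ is copied with probability $A(x)$ and causes a reset with probability $B(x)$, where
$$|A(x)-\bar\phi|\le2\varepsilon\bar\phi,\qquad|B(x)-\bar\psi|\le2\varepsilon\bar\psi.$$
Give each report an independent uniform variable $U$. Copy if $U\le A(x)$, and reset if $U>1-B(x)$. Give the report the mark in the first row of the table that applies.

| Condition | Pull was fresh | Pull was not fresh |
|---|---|---|
| $U\le(1-2\varepsilon)\bar\phi$ | hit | copy |
| $U>1-(1-2\varepsilon)\bar\psi$ | hit | hit |
| $U>1-(1+2\varepsilon)\bar\psi$ | fault | fault |
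| $U\le(1+2\varepsilon)\bar\phi$ | fault | split |
| otherwise | idle | idle |

Listed in order of arrival, the marks are i.i.d. They are independent of the delays and of the values of all fresh draws. Moreover,
$$\Pr(\text{split})\le8\varepsilon\Pr(\text{copy}),\qquad\Pr(\text{fault})\le8\varepsilon\Pr(\text{hit}).\tag{9}$$

Let $z_t$ be the register in round $t$. Start with one line on the register just before pull $t$, and go backward through the pulls and reports.

- A non-idle report met while the register carries a line is a *move*. A copy transfers that line to the report. A split leaves it in place and adds a line on the report. A hit or a fault stops the trace.
- At a pull whose report carries a line, that line *enters* the register. It *merges* with the line already there, if there is one.

At all times, $z_t$ equals the arm under one of the lines. Call the trace *clean* if it reaches the initial register, or if it stops at a hit with only one line. Then $z_t$ is a fresh draw whose index is determined by the marks and delays. So, given a clean trace, $z_t\sim\nu$. Since $x_t$ is $z_t$ or a fresh draw according to an independent coin,
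$$\mathbb E\Delta(x_t)\ge\tfrac\varepsilon2\Pr(\text{clean}).\tag{10}$$

Let $N_s\ge1$ be the number of pending pulls just after pull $s$. By memorylessness, their arrival instants are exchangeable. Therefore, given the number of reports in every round and the trace so far, *each line on a report is the one that enters at pull $s$ with probability $1/N_s$*.

**Lemma 10.** $\Pr(\text{not clean})\le C\varepsilon(\kappa T+L)$.

*Proof.* A trace with no split and no fault is clean. Up to the first split there is one line, and the expected number of moves is at most $1+\sum_{s<t}\mathbb E[1/N_s]$. By (9), each move is a split or a fault with probability at most $8\varepsilon$.

The variable $N_s-1$ is a sum of independent indicators, and $\mathbb EN_s=(1-(1-\kappa)^s)/\kappa\ge s/(1+\kappa s)$. Hence
$$\mathbb E\frac1{N_s}=\int_0^1\mathbb E\,y^{N_s-1}dy\le\int_0^1e^{-(1-y)(\mathbb EN_s-1)}dy\le\frac2{\mathbb EN_s}\le2\Big(\kappa+\frac1s\Big).$$
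Summing over $s$ proves the lemma. ∎

**Lemma 11.** *If $\varepsilon\le c\kappa/L^5$ for a small enough absolute constant $c$, then $\Pr(\text{clean})\ge1/2$.*

*Proof.* *Step 1: typical counts.* Call pull $s$ *quiet* if $N_s=1$ or no report arrives in round $s-1$. We claim that there are $\bar N=O(L/\kappa)$ and an integer $\Lambda=O(L^2)$ such that, with probability at least $3/4$:

- $N_s\le\bar N$ for all $s\le T$, and
- every $\Lambda$ consecutive pulls in $[1,T]$ include a quiet one.

The first property follows from Chernoff's bound, since $\mathbb EN_s\le1/\kappa$. For the second we consider two cases.

If $\kappa\le1/2$, a round has no report with probability at least $\prod_j(1-f(j))\ge1/4$. Bin counts of independently thrown balls are negatively associated (Dubhashi and Ranjan, 1998). So $k$ given rounds all receive a report with probability at most $(3/4)^k$.

If $\kappa>1/2$, put $k=\lceil6L\rceil$. The first $T$ delays are all below $k$ except with probability $T^{-3}$. In that case $N_s=1$ whenever $\tau_{s-j}<j$ for all $1\le j\le\min\{k,s-1\}$. The latter events have probability at least $\prod_{j\ge1}(1-2^{-j})>1/4$, and they are independent for values of $s$ spaced $k$ apart.

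In both cases a union bound proves the claim. From now on, condition on report counts with these two properties.

*Step 2: excursions are short.* An *excursion* is a maximal stretch of the trace with at least two lines. Condition on the history at the start of one. Let $K$ be the expected number of moves in it, and let $X$ be the number of further splits in it. Then $\mathbb EX\le8\varepsilon K$. Let $n_s$ be the number of lines when the excursion reaches pull $s$, with $n_s=0$ for pulls outside it.

Every move other than a split empties the register or stops the trace. Hence
$$K\le1+\mathbb EX+\mathbb E\sum_s\frac{n_s}{N_s}.\tag{11}$$

Suppose $s$ is quiet and $n_s\ge2$. If the register carries a line, a merge occurs at $s$ with probability $(n_s-1)/N_s$. If it does not, then $N_s\ge2$, so no report separates pulls $s-1$ and $s$. Lines then enter at both pulls, and merge, with probability $\frac{n_s(n_s-1)}{N_s(N_s-1)}$. In either case a merge occurs at $s$ or $s-1$ with probability at least $n_s/(2N_s^2)$. There are at most $1+X$ merges, and each is counted at most twice. So
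$$\mathbb E\sum_{s\text{ quiet}}\frac{n_s}{N_s}\le4\bar N(1+\mathbb EX).$$

Apart from the first $\Lambda$ pulls met, each pull $s'$ of the excursion has a quiet pull $s\in[s',s'+\Lambda)$ in the excursion. We have $N_s\le N_{s'}+\Lambda-1\le\Lambda N_{s'}$. Also, $n_{s'}$ is at most $n_s$ plus the number of splits between the two pulls. For the first $\Lambda$ pulls, $n_{s'}$ is at most $2$ plus the number of further splits so far. Each quiet pull and each split is charged by at most $\Lambda$ pulls. Therefore
$$\mathbb E\sum_s\frac{n_s}{N_s}\le4\Lambda^2\bar N(1+\mathbb EX)+\Lambda(2+\mathbb EX).$$
With (11), this gives $K\le7\Lambda^2\bar N(1+8\varepsilon K)$. Put $K_0=14\Lambda^2\bar N=O(L^5/\kappa)$, and choose $c$ so that $\varepsilon\le1/(100K_0)$. Since $K\le T$ is finite, it follows that $K\le K_0$.

*Step 3: the trace rarely stops in an excursion.* If all marks are idle almost surely, the trace is clean. Otherwise let $v$ be the probability that a move is a hit. Let $Y_1$ and $Y_2$ count the moves made with one line and with several lines, respectively.

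The trace stops only once, so $v\,\mathbb EY_1\le1$. Each excursion starts with a split of a single line, so $\mathbb EY_2\le8\varepsilon K_0\,\mathbb EY_1$. By (9), the conditional probability that the trace is not clean is at most
$$8\varepsilon v\,\mathbb EY_1+2v\,\mathbb EY_2\le8\varepsilon+16\varepsilon K_0\le\tfrac14.$$
Adding the failure probability from Step 1 proves the lemma. ∎

### B.2 Proof of Theorem 4

First take $\varepsilon=c/(\kappa T+L)$. By Lemma 10, the trace from each round is clean with probability at least $1/2$. By (10) and $\kappa T\ge1$,
$$\mathbb ER(T)\ge\varepsilon T/4\ge c/(L\kappa).$$
Next take $\varepsilon=c\kappa/L^5$. Lemma 11 and (10) give $\mathbb ER(T)\ge c\kappa T/L^5$. The worse of the two instances proves the theorem. ∎

### B.3 Proof of Proposition 6

This is a standard quantization argument. Let $\mu(x)=1-\|x-x^*\|_\infty$, which has zooming dimension zero, and draw $x^*$ uniformly from $[0,1]^d$. By Jensen's inequality, the expected gap under $P_{t,i}$ is at least the distance from $x^*$ to the mean of $P_{t,i}$.

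For each $t$, the balls of radius $M^{-1/d}/4$ around the $M$ means have total volume at most $1/2$. So with probability at least $1/2$ over $x^*$, every state has expected gap at least $M^{-1/d}/4$ in round $t$. Summing over $t$ and fixing a worst $x^*$ proves the claim. ∎
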